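\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}

\title[A parity law for optimal scores]{Sufficiency of Optimal Scores in Multivariate $k$-Sample ROC Analysis: a Parity Law and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diagnostic score reduces a vector of markers to one number. For $k$ ordered classes, its accuracy is usually measured by the hypervolume under the ROC manifold (HUM) or by the concordance index. For two classes the best score is the likelihood ratio, which is a sufficient statistic. We determine how much information the best score retains for every $k$, assuming only that the vector of posterior class probabilities has a density on the simplex. The answer depends on the parity of $k$. If $k$ is even, every score that maximizes either criterion over all measurable scores is minimal sufficient, and nearly optimal scores are nearly sufficient. If $k$ is odd, no optimal score is sufficient, and exactly one dimension of the posterior is lost. As an application, consider four or more normal classes with a common covariance matrix and affinely independent means. We show that no optimal score is continuous on any open set, and that the best linear combination of the markers is strictly suboptimal.

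\medskip
\noindent\textbf{Keywords:} Hypervolume under the ROC manifold (HUM); Concordance index; Jackknife pseudo-values; Sufficiency; U-statistics.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Receiver operating characteristic (ROC) analysis measures how well a real-valued score separates diagnostic groups. For two groups, the question of which score to use has a complete answer. By the Neyman--Pearson lemma, the likelihood ratio maximizes the area under the ROC curve (Eguchi and Copas (2002), McIntosh and Pepe (2002)). It is also sufficient, so ranking patients as well as possible discards no information about their class. Narasimhan and Agarwal (2013) showed that a good binary ranking can accordingly be converted into good estimates of the class probabilities.

For three ordered groups the area is replaced by the volume under the ROC surface (VUS), and for $k$ groups by the hypervolume under the ROC manifold (HUM); see Scurfield (1996) and Nakas and Yiannoutsos (2004). The concordance index (Harrell et al.\ (1982)) is a pairwise alternative. All of these are estimated by multi-sample U-statistics. Building on Jing et al.\ (2009), Garg et al.\ (2024) developed jackknife empirical likelihood (JEL) for multivariate three-sample U-statistics. One target that they propose is $P(s(\bX)<s(\mathbf Y)<s(\mathbf Z))$ for a scoring function $s$ on $\R^q$, and they name the HUM as the next case to be treated. Such intervals evaluate a given score. They leave open what the best score is like, and whether one number can stand in for the whole marker vector.

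Much of the work on choosing the score is confined to linear combinations (Zhang and Li (2011), Maiti et al.\ (2019)). Cl\'emen\c{c}on et al.\ (2013) described the unrestricted optimum under a monotone likelihood ratio condition, which forces the posterior class probabilities to lie on a curve. For pairwise criteria, Uematsu and Lee (2015) found that a ratio of two linear functions of the posterior is optimal for three classes, and for more classes under restrictions on the costs. Feng et al.\ (2026) study a different volume, generated by all allocation rules rather than by thresholds on one score. We know of no description of the information retained by an optimal score when $k\ge4$ and the posterior varies in all its $k-1$ dimensions. Pairwise preferences between patients can then be cyclic, and one might expect any score to lose most of the information.

In this paper we show that this expectation is wrong. Suppose that the posterior has a density on the simplex. For even $k$, every maximizer of the HUM or of the concordance index determines all $k-1$ likelihood ratios. For odd $k$, it determines the posterior up to a position on a line, and it never determines that position. Real-valued sufficient statistics can of course always be manufactured by interleaving digits. Our result is that maximizing an ordinary rank criterion forces sufficiency when $k$ is even and rules it out when $k$ is odd. For even $k$ the information is also stable: it survives, approximately, a small loss of accuracy and a grouping of the score into finitely many classes.

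The proof studies the curve of expected jackknife pseudo-values. Its derivative is governed by an antisymmetric $k\times k$ matrix, and this is the source of the parity. The first-order condition that we use resembles that of multi-to-one-dimensional optimal transport (Chiappori et al.\ (2017)), and the antisymmetric second variation is in the spirit of the condition of Goh (1966) in optimal control. The main difficulty is that optimal scores are very irregular. We overcome it with an exchange inequality, applied at a scale selected by averaging entropies. That way of selecting scales is borrowed from fractal geometry (Hochman and Shmerkin (2012)).

The rest of the paper is arranged as follows. Section 2 introduces the criteria and their pseudo-values and states the main results. Section 3 applies them to the combination of markers. Section 4 lists some open problems. The proofs of the main results are in the appendices.

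\section{\textbf{Optimal scores for $k$ multivariate samples}}

Let $k\ge2$, and let $\bX_1,\dots,\bX_k$ be independent observations from distributions $F_1,\dots,F_k$ on $\R^q$. Put $\nu=k^{-1}\sum_iF_i$ and
\[
\eta=(\eta_1,\dots,\eta_k),\qquad \eta_i=\frac1k\frac{dF_i}{d\nu}.
\]
Thus $\eta$ is the posterior under equal prior probabilities, and it takes values in the simplex $\Delta$. A statistic is sufficient for $F_1,\dots,F_k$ exactly when $\eta$ is almost surely a function of it (Halmos and Savage (1949)). In particular, $\eta$ is minimal sufficient. Unless a class is indicated, probabilities refer to one observation from $\nu$. We assume the following condition.

\medskip
\noindent\textbf{(A)} The law $\Pi$ of $\eta$ has a density $p$ with respect to $(k-1)$-dimensional Lebesgue measure on $\Delta$.
\medskip

A \emph{score} is a measurable real function $s$ of the observation and, possibly, of an independent uniform variable attached to it. Ties are broken at random. Write $S_i=s(\bX_i)$. The two criteria of interest are
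\[
\theta_H(s)=P(S_1<\dots<S_k)\qquad\text{and}\qquad
\theta_C(s)=\sum_{i<j}a_ia_jP(S_i<S_j),
\]
where $a_1,\dots,a_k>0$ are fixed. The first is the HUM. The second is a constant multiple of the concordance index when the $a_i$ are the prevalences. We treat them together by writing
\begin{equation}\label{theta}
\theta(s)=\sum_{A\subset\{1,\dots,k\}}w_A\,P(S_i\text{ is increasing in }i\in A),
\end{equation}
with the appropriate weights $w_A\ge0$. A score is \emph{optimal} if it attains $\theta^*=\sup_s\theta(s)$.

Let $F_s$ be the distribution function of $s$ under $\nu$, and let $U$ be a further independent uniform variable. The score $F_s(s-)+U\{F_s(s)-F_s(s-)\}$ is uniform on $[0,1]$ and has the same value of $\theta$. We call it the \emph{standardized} version of $s$.

\subsection{Optimal scores -- pseudo-values}

For a standardized score, $S_i$ has density $g_i(t)=kE(\eta_i\mid s=t)$. Under (A), $0<g_i\le k$ almost everywhere. Write $g=(g_1,\dots,g_k)$, and define $\varphi=(\varphi_1,\dots,\varphi_k)$ on $[0,1]$ by
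\[
\varphi_i(t)=\sum_{A\ni i}w_A\,P(S_l\text{ is increasing in }l\in A\mid S_i=t),
\]
where the conditioning means that $S_i$ is replaced by $t$. For the U-statistic that estimates the HUM, the within-sample jackknife pseudo-value of an observation is the average of the kernel over all $k$-tuples containing it. Hence $\varphi_i(t)$ is the expected pseudo-value of a class $i$ observation with score $t$.

For $i<j$, let
\begin{align*}
c_{ij}(t)=\sum_A w_A\,&P(\text{the }S_l,\ l\in A,\ l<i,\text{ are increasing and below }t)\\
{}\times{}&P(\text{the }S_l,\ l\in A,\ l>j,\text{ are increasing and above }t),
\end{align*}
where the sum is over the sets $A$ in which $i$ and $j$ are consecutive members. Define the antisymmetric bilinear form
\[
\Omega_t(x,y)=\sum_{i<j}c_{ij}(t)(x_iy_j-x_jy_i),\qquad x,y\in\R^k .
\]
The following lemma is proved in Appendix A.

\begin{lemma}\label{form}
Suppose that (A) holds, that $\theta$ is $\theta_H$ or $\theta_C$, and that $s$ is standardized.

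\noindent(a) The functions $\varphi$ and $t\mapsto\Omega_t$ are Lipschitz. For almost every $t$, we have $\varphi_k'(t)>0$ and
\begin{equation}\label{deriv}
\varphi'(t)\cdot y=\Omega_t(g(t),y)\quad\text{for all }y\in\R^k.
\end{equation}

\noindent(b) Let $0<t<1$. If $k$ is even, $\Omega_t$ is nonsingular. If $k$ is odd, its null space is spanned by a vector $\kappa(t)$ that is locally Lipschitz in $t$ and satisfies $\kappa_1>0\ge\kappa_2$. For $\theta_H$ the even coordinates of $\kappa(t)$ vanish, and for $\theta_C$ we have $\kappa_i=(-1)^{i+1}/a_i$.
\end{lemma}

\subsection{Optimal scores -- sufficiency}

We can now state the parity law. Its proof is in Appendix B.

\begin{theorem}\label{main}
Suppose that (A) holds and that $\theta$ is $\theta_H$ or $\theta_C$. Then optimal scores exist. Each of them has a continuous distribution and is almost surely a function of $\eta$. Let $s$ be any optimal score, in standardized form.

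\noindent(a) If $k$ is even, then $\eta=g(s)/k$ almost surely. Hence $s$ is minimal sufficient for $F_1,\dots,F_k$.

\noindent(b) If $k$ is odd, then $\eta$ lies almost surely on the line segment $\Delta\cap\operatorname{span}\{g(s),\kappa(s)\}$, and the pair $(s,dF_2/dF_1)$ is sufficient. The score alone is not sufficient. In fact, as a function of $\eta$, it is not one-to-one on any set of positive probability.
\end{theorem}

\begin{remark}
(i) For odd $k$ and $\theta=\theta_H$, part (b) gives $\eta_i/\eta_j=g_i(s)/g_j(s)$ for even $i$ and $j$. So $s$ is sufficient for the subfamily $F_2,F_4,\dots,F_{k-1}$.

(ii) Condition (A) cannot simply be dropped. Take $\theta_C$ with $k=4$ and equal $a_i$, and one binary marker with success probabilities $\frac13,\frac23,\frac23,\frac13$. Here $\Omega$ does not depend on $t$ or $s$, and $\theta_C(s)$ is a constant plus $\frac{k^2}{2}E\{\Omega(\eta,\tilde\eta)I(s<\tilde s)\}$, where $(\tilde\eta,\tilde s)$ is an independent copy of $(\eta,s)$. The form vanishes on the two values of $\eta$. Hence every score is optimal, including a constant one.
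\end{remark}

The next theorem shows that the conclusion for even $k$ does not depend on exact optimality or on reading the score to infinite precision.

\begin{theorem}\label{near}
Under the conditions of Theorem \ref{main}, let $k$ be even. For every $\varepsilon>0$ there are $\gamma>0$ and an integer $N$, which may depend on the distributions and the criterion, such that every standardized score with $\theta(s)\ge\theta^*-\gamma$ satisfies
\[
E\big|\eta-E(\eta\mid\lceil Ns\rceil)\big|^2\le\varepsilon .
\]
\end{theorem}

When $k\ge4$, optimal scores pay for this information by being rough.

\begin{theorem}\label{rough}
Under the conditions of Theorem \ref{main}, let $k\ge4$. Every standardized optimal score can be written as $s=\sigma(\eta)$, where

\noindent(a) $\sigma$ is differentiable with zero gradient at $\Pi$-almost every point;

\noindent(b) $\sigma$ does not agree almost everywhere with a continuous function on any nonempty open subset of $\Delta$ on which $p>0$ almost everywhere.
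\end{theorem}

Theorems \ref{near} and \ref{rough} are proved in Appendix C.

\section{\textbf{Application: Combining diagnostic markers}}

\noindent\textbf{Linear and other continuous combinations.}
For two normal classes with a common covariance matrix, the linear discriminant is the likelihood ratio up to a monotone transformation, and so it is optimal (see Su and Liu (1993)). Four or more classes behave differently.

\begin{corollary}\label{analytic}
Let $F_1,\dots,F_k$ have positive real-analytic densities $f_i$ on $\R^q$. Suppose that the Jacobian of $(\log(f_2/f_1),\dots,\log(f_k/f_1))$ has rank $k-1$ at some point. Then (A) holds. If also $k\ge4$, then for both $\theta_H$ and $\theta_C$ no optimal score is continuous on a nonempty open subset of $\R^q$, and the supremum of $\theta$ over linear scores is strictly less than $\theta^*$.
\end{corollary}

The hypothesis holds for normal distributions with a common nonsingular covariance matrix and affinely independent means.

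\begin{proof}
By analyticity, the rank is $k-1$ on an open set whose complement is null. On this set $\eta$ is a submersion into $\Delta$. Therefore (A) holds, and $p>0$ almost everywhere on the image.

Suppose that an optimal score is continuous on an open set. Its distribution function is continuous, so its standardized version $s$ is continuous there too. By Lemma \ref{first} below and continuity, $s$ maximizes $t\mapsto\eta\cdot\varphi(t)$ at every point of that set. Composing $s$ with a local section of the submersion gives a continuous choice of maximizer on an open subset of the image. The maximizer is unique almost everywhere, so this contradicts Theorem \ref{rough}(b).

Finally, the value of $\theta$ at the score $\mathbf x\mapsto\beta^T\mathbf x$ is continuous in the unit vector $\beta$. Its maximum is attained by a continuous score, and so is below $\theta^*$.
\end{proof}

Thus, in these models with $k\ge4$, a confidence interval for the HUM of the best linear combination has a target strictly below the accuracy that the markers allow.

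\medskip
\noindent\textbf{Using the score for other decisions.}
A score chosen for ranking is often used afterwards for classification or treatment choice, possibly in a population with different prevalences.

\begin{corollary}
Under the conditions of Theorem \ref{near}, and with its $\varepsilon$, $\gamma$ and $N$, let $s$ be standardized with $\theta(s)\ge\theta^*-\gamma$. Consider any prior on the classes, any finite set of actions and any loss with values in $[0,1]$. The Bayes risk based on $\lceil Ns\rceil$ exceeds the Bayes risk based on the whole marker vector by at most $k\sqrt\varepsilon$.
\end{corollary}

\begin{proof}
With prior $(\alpha_i)$ and loss $L$, a rule $d$ has risk $kE\sum_i\alpha_i\eta_iL(i,d)$. Choose the action that minimizes this sum with $\eta$ replaced by $\bar\eta=E(\eta\mid\lceil Ns\rceil)$. Its excess risk is at most $kE\sum_i\alpha_i|\eta_i-\bar\eta_i|\le k\sqrt\varepsilon$.
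\end{proof}

\section{\textbf{Concluding remarks}}

When the posterior has a density, the link between optimal ranking and sufficiency that is familiar for two classes extends to every even number of classes and to no odd number. Passing from three samples to four therefore changes the problem qualitatively. With three classes an optimal score is constant along line segments in the simplex. With four, it arranges a three-dimensional set of posteriors along the unit interval in an almost surely one-to-one way.

We have not given a formula for the optimal score, and we do not claim that it is unique. Theorem \ref{near} rests on compactness and provides no rate. A quantitative version would be of interest, as would a JEL procedure for $\theta^*$ itself when $k\ge4$.

\section*{\textbf{References}}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Chiappori, P.-A., McCann, R.~J. and Pass, B. (2017). Multi-to one-dimensional optimal transport. \emph{Communications on Pure and Applied Mathematics}, 70, 2405--2444.
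\item Cl\'emen\c{c}on, S., Robbiano, S. and Vayatis, N. (2013). Ranking data with ordinal labels: optimality and pairwise aggregation. \emph{Machine Learning}, 91, 67--104.
\item Eguchi, S. and Copas, J. (2002). A class of logistic-type discriminant functions. \emph{Biometrika}, 89, 1--22.
\item Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.
\item Feng, K., Hong, H., Li, J. and Wei, W. (2026). Optimal allocation and volume under surface. arXiv:2609.38875.
\item Garg, N., Mathew, L., Dewan, I. and Kattumannil, S.~K. (2024). Jackknife empirical likelihood for multivariate three-sample U-statistics and its applications. arXiv preprint.
\item Goh, B.~S. (1966). Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM Journal on Control}, 4, 716--731.
\item Halmos, P.~R. and Savage, L.~J. (1949). Application of the Radon--Nikodym theorem to the theory of sufficient statistics. \emph{Annals of Mathematical Statistics}, 20, 225--241.
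\item Harrell, F.~E., Califf, R.~M., Pryor, D.~B., Lee, K.~L. and Rosati, R.~A. (1982). Evaluating the yield of medical tests. \emph{Journal of the American Medical Association}, 247, 2543--2546.
\item Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. \emph{Annals of Mathematics}, 175, 1001--1059.
\item Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{Journal of the American Statistical Association}, 104, 1224--1232.
\item Maiti, R., Li, J., Das, P., Feng, L., Hausenloy, D. and Chakraborty, B. (2019). A distribution-free smoothed combination method of biomarkers to improve diagnostic accuracy in multi-category classification. arXiv:1904.10046.
\item McIntosh, M.~W. and Pepe, M.~S. (2002). Combining several screening tests: optimality of the risk score. \emph{Biometrics}, 58, 657--664.
\item Nakas, C.~T. and Yiannoutsos, C.~T. (2004). Ordered multiple-class ROC analysis with continuous measurements. \emph{Statistics in Medicine}, 23, 3437--3449.
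\item Narasimhan, H. and Agarwal, S. (2013). On the relationship between binary classification, bipartite ranking, and binary class probability estimation. \emph{Advances in Neural Information Processing Systems}, 26.
\item Scurfield, B.~K. (1996). Multiple-event forced-choice tasks in the theory of signal detectability. \emph{Journal of Mathematical Psychology}, 40, 253--269.
\item Su, J.~Q. and Liu, J.~S. (1993). Linear combinations of multiple diagnostic markers. \emph{Journal of the American Statistical Association}, 88, 1350--1355.
\item Uematsu, K. and Lee, Y. (2015). Statistical optimality in multipartite ranking and ordinal regression. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 37, 1080--1094.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Zhang, Y. and Li, J. (2011). Combining multiple markers for multi-category classification: an ROC surface approach. \emph{Australian and New Zealand Journal of Statistics}, 53, 63--78.
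\end{list}}

\appendix

\section{\textbf{Proof of Lemma \ref{form}}}

For $A=\{i_1<\dots<i_d\}$, put
\[
I_l(t)=P(S_{i_1}<\dots<S_{i_l}<t),\qquad R_l(t)=P(t<S_{i_l}<\dots<S_{i_d}),
\]
with $I_0=R_{d+1}=1$. These functions are $k$-Lipschitz and positive on $(0,1)$. Almost everywhere, $I_l'=I_{l-1}g_{i_l}$ and $R_l'=-g_{i_l}R_{l+1}$. The set $A$ contributes $w_AI_{l-1}R_{l+1}$ to $\varphi_{i_l}$ and $w_AI_{l-1}R_{l+2}$ to $c_{i_li_{l+1}}$. The product rule gives
\[
\varphi_j'=\sum_{i<j}c_{ij}g_i-\sum_{i>j}c_{ji}g_i .
\]
This is \eqref{deriv}, and it shows that $\varphi_k'>0$ almost everywhere.

For $\theta_H$, only the coefficients $c_{j,j+1}$ are nonzero, and they are positive on $(0,1)$. A null vector is a solution of
\[
\kappa_2=0,\qquad \kappa_{k-1}=0,\qquad c_{j-1,j}\kappa_{j-1}=c_{j,j+1}\kappa_{j+1}\quad(1<j<k).
\]
The first equation makes all even coordinates zero. If $k$ is even, the second makes all odd coordinates zero. If $k$ is odd, we may set $\kappa_1=1$, and the recursion determines the other odd coordinates.

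For $\theta_C$, put $y_i=a_i\kappa_i$. The equations are $\sum_{i<j}y_i=\sum_{i>j}y_i$ for all $j$. They are equivalent to $y_j+y_{j+1}=0$ for $j<k$, together with $y_2+\dots+y_k=0$. A nonzero solution exists exactly when $k$ is odd. \qed

\section{\textbf{Proof of Theorem \ref{main}}}

We begin with five lemmas, all under the conditions of the theorem. The letter $K$ denotes constants that depend only on $k$ and the weights $w_A$. Let $H=\{e\in\R^k:\sum_ie_i=0\}$, and write $|E|$ for the Lebesgue measure of a set $E\subset[0,1]$.

The value of $\theta$ depends only on the joint law $\pi$ of $(\eta,s)$, because $S_i$ has law
\begin{equation}\label{Gi}
G_i(dt)=k\int_\Delta x_i\,\pi(dx,dt).
\end{equation}
Every law on $\Delta\times[0,1]$ with first marginal $\Pi$ comes from a randomized score. For a given standardized score, let
\[
\Phi(x)=\max_{0\le t\le1}x\cdot\varphi(t),\qquad x\in\R^k,
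\]
and let $\sigma(x)$ be the smallest maximizer. The function $\Phi$ is convex and positively homogeneous, and $\varphi(t)$ is a subgradient at $x$ for every maximizer $t$. In particular,
\begin{equation}\label{mono}
(x-y)\cdot\{\varphi(\sigma(x))-\varphi(\sigma(y))\}\ge0 .
\end{equation}
Since $\varphi_k$ is strictly increasing, the maximizer is unique wherever $\Phi$ is differentiable. By homogeneity, this is the case almost everywhere on $\Delta$.

\begin{lemma}\label{first}
The set $\mathcal C$ of joint laws of standardized scores is weakly compact, and $\theta$ is continuous on it. Hence optimal scores exist. Every standardized optimal score satisfies $s=\sigma(\eta)$ almost surely.
\end{lemma}

\begin{proof}
The set $\mathcal C$ consists of the laws on a compact space with two given marginals, so it is compact. The measures \eqref{Gi} depend continuously on $\pi$ and have no atoms. The events in \eqref{theta} therefore have null boundaries, and $\theta$ is continuous.

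Let $s$ be optimal. Consider the score that equals $\sigma(\eta)$ with probability $h$ and $s$ otherwise. Ties have probability $O(h^2)$, so its value is
\[
\theta(s)+hk\,E\{\Phi(\eta)-\eta\cdot\varphi(s)\}+O(h^2).
\]
The integrand is nonnegative, so it vanishes almost surely. Uniqueness of the maximizer and (A) give $s=\sigma(\eta)$.
\end{proof}

From now on, $s=\sigma(\eta)$ is a fixed standardized optimal score. Note that $\sigma$ maps $\Pi$ to the uniform law.

We use Alexandrov's theorem in the following form (Villani (2009), Theorem 14.25). At almost every $x$, a convex function $\Phi$ on $\R^k$ has a second-order Taylor expansion with a symmetric nonnegative matrix $W$, and
\begin{equation}\label{alex}
v=\nabla\Phi(x)+W(y-x)+o(|y-x|)\quad\text{uniformly over }v\in\partial\Phi(y).
\end{equation}
By homogeneity, our $\Phi$ has this property almost everywhere on $\Delta$.

Call an interior point $x$ of $\Delta$ \emph{regular} if it has this property, if it is a Lebesgue point of $p$ with $p(x)>0$, and if $t=\sigma(x)$ is a point of $(0,1)$ at which $\varphi$ is differentiable, $\varphi_k'(t)>0$, all $g_i(t)>0$ and \eqref{deriv} holds. Then $\Pi$-almost every point is regular. At a regular point $x\cdot\varphi'(t)=0$, since $t$ is an interior maximizer. As $\varphi'(t)\neq0$, it follows that $\varphi'(t)$ is not orthogonal to $H$.

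\begin{lemma}\label{reg}
Let $x$ be regular and $t=\sigma(x)$.

\noindent(a) There is $c>0$ such that $x\cdot\{\varphi(t)-\varphi(\tau)\}\ge c(\tau-t)^2$ for all $\tau\in[0,1]$.

\noindent(b) The function $\sigma$ is differentiable at $x$, and $\nabla\sigma(x)=\lambda(x)\varphi'(t)$ for some $\lambda(x)\ge0$.

\noindent(c) Let $e\in H$ be a unit vector with $e\cdot\varphi'(t)>0$. Then $\sigma(x+\ell e)\ge t$ for all small $\ell>0$, and there is $c>0$ such that
\[
|\sigma(x+\ell e)-t|\ge c\,\ell^{k-1},\qquad 0\le\ell\le2 .
\]
\end{lemma}

\begin{proof}
The curve $\varphi$ is continuous and one-to-one, and $\varphi'(t)\ne0$. Hence, for some $c_0>0$,
\begin{equation}\label{chord}
|\varphi(\tau)-\varphi(t)|\ge c_0|\tau-t|,\qquad 0\le\tau\le1.
\end{equation}

(a) By the Taylor expansion and the Lipschitz continuity of $\Phi$, there is $C>0$ such that, for all $y$,
\[
(x+y)\cdot\varphi(\tau)\le\Phi(x+y)\le(x+y)\cdot\varphi(t)+C|y|^2 .
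\]
Take $y=\{\varphi(\tau)-\varphi(t)\}/(2C)$ and use \eqref{chord}.

(b) By \eqref{alex} and \eqref{chord}, $\sigma(y)-t=O(|y-x|)$. Therefore
\[
\{\sigma(y)-t\}\varphi'(t)=W(y-x)+o(|y-x|).
\]
So the range of $W$ lies in the span of $\varphi'(t)$. As $W$ is symmetric and nonnegative, $W=\lambda\varphi'(t)\varphi'(t)^T$ with $\lambda\ge0$, and (b) follows.

(c) Choose a closed ball $Y\subset H$ around $e/2$, so small that $y\cdot\varphi'(t)$ and $(e-y)\cdot\varphi'(t)$ are positive on $Y$. Put $u=\sigma(x+\ell e)-t$ and $u_y=\sigma(x+\ell y)-t$. Both tend to zero with $\ell$, uniformly in $y\in Y$. By \eqref{mono},
\[
y\cdot\{\varphi(t+u_y)-\varphi(t)\}\ge0,\qquad
(e-y)\cdot\{\varphi(t+u)-\varphi(t+u_y)\}\ge0 .
\]
Expand $\varphi$ at $t$. For small $\ell$, the first inequality gives $u_y\ge0$, and the second gives $u\{1+o(1)\}\ge u_y\{1+o(1)\}$, uniformly in $y$. Hence $\sigma$ maps $x+\ell Y$ into $[t,t+2u]$. Since $\sigma(\eta)$ is uniform and $x$ is a Lebesgue point with $p(x)>0$,
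\[
2u\ge\Pi(x+\ell Y)\ge c_1\ell^{k-1}
\]
for small $\ell$, with $c_1>0$. Consequently $e\cdot\{\varphi(\sigma(x+\ell e))-\varphi(t)\}\ge c_2\ell^{k-1}$ for small $\ell$, with $c_2>0$. The left side is nondecreasing in $\ell$ by \eqref{mono}, so the inequality holds on $[0,2]$ with a smaller constant. The claim follows because $\varphi$ is Lipschitz.
\end{proof}

The next lemma gives the effect of changing the score within a short interval.

\begin{lemma}\label{second}
Let $J\subset[0,1]$ be an interval with left endpoint $t_0$ and length $T$. Let $\tilde s$ be a score whose class distributions $\tilde G_i$ have no atoms and agree with the $G_i$ outside $J$. Let $d=(\tilde G_i-G_i)_{i\le k}$, a vector measure with total variation $\|d\|$, and put
\[
Q(d)=\iint_{t<\tau}\Omega_{t_0}\big(d(dt),d(d\tau)\big).
\]
Then
\[
\Big|\theta(\tilde s)-\theta(s)-\int\varphi(t)\cdot d(dt)-\tfrac12Q(d)\Big|\le KT\|d\|^2 .
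\]
\end{lemma}

\begin{proof}
Each term of \eqref{theta} is multilinear in the class distributions. Expand it around $G_1,\dots,G_k$. The linear terms add up to $\int\varphi\cdot d(dt)$. We have $d_i(J)=0$ and $\|d\|\le KT$, so the terms of order three or more are bounded by $KT\|d\|^2$.

The quadratic term for a pair $i<j$ is $\iint_{t<\tau}C_{ij}(t,\tau)\,d_i(dt)\,d_j(d\tau)$, where
\[
C_{ij}(t,\tau)=\sum_{A\ni i,j}w_AP(S_l\text{ is increasing in }l\in A\mid S_i=t,\ S_j=\tau).
\]
If $i$ and $j$ are not consecutive in $A$, another score must fall in $J$, and this has probability at most $kT$. The remaining sets contribute $c_{ij}(t_0)+O(T)$. Finally,
\[
\iint_{t<\tau}d_i(dt)\,d_j(d\tau)+\iint_{t<\tau}d_j(dt)\,d_i(d\tau)=d_i(J)d_j(J)=0 .
\]
So the first of these integrals equals half their difference. Summing over $i<j$ gives $\frac12Q(d)$.
\end{proof}

The following exchange inequality is the main use of optimality. Fix $M=32k$.

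\begin{lemma}\label{exchange}
Let $J$, $t_0$ and $T$ be as in Lemma \ref{second}, and let $J_1<\dots<J_M$ be disjoint subintervals of $J$. Let $(B,m)$ be a finite measure space with total mass $\mu$, and let $x^1,\dots,x^M:B\to\Delta$ be measurable. Suppose that, for all $i$ and $j$,

\noindent(i) $t^j:=\sigma(x^j)\in J_j$, and the image of $m$ under $x^j$ is at most $\Pi$;

\noindent(ii) $x^i-x^j$ is everywhere a multiple of one fixed vector $e$.

\noindent Then, with $D=\sum_{i,j}\int(x^i-x^j)\cdot\{\varphi(t^i)-\varphi(t^j)\}\,dm$,
\begin{equation}\label{exch}
\Omega_{t_0}\Big(\sum_j\int x^j\,dm,\ \int(x^M-x^1)\,dm\Big)\le K(D+T\mu^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_{t_0}$. Give $B'=B\times\{1,\dots,M\}$ the product of $m$ and the uniform law. For a measurable $\chi:B'\to[-1,1]$, with sections $\chi_j$, put
\[
N_\chi=\frac1M\sum_j\int\chi_jx^j\,dm,\qquad
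\omega=\sup_{\chi,\psi}\Omega(N_\chi,N_\psi).
\]
The left side of \eqref{exch} is at most $M^2\omega$, so it suffices to bound $\omega$.

Let $V$ be the kernel on $B'\times B'$ with values $\Omega(x^j(\beta),x^{j'}(\beta'))$. We first show that
\begin{equation}\label{cut}
\|V\|_{L^1}\le k\omega .
\end{equation}
The functions $V(\cdot,b')$ lie in a subspace of $L^1(B')$ of dimension at most $k$. By Auerbach's lemma, this subspace has a basis $(v_l)$ of unit vectors whose coefficient functionals have norm one. By the Hahn--Banach theorem, these functionals are represented by functions $\chi^l$ bounded by one. Thus $V(b,b')=\sum_lv_l(b)\int\chi^lV(\cdot,b')$. Each of the integrals has $L^1$ norm at most $\omega$ as a function of $b'$, which proves \eqref{cut}.

Now fix $\chi$ and $\psi$, and put
\[
u_{ij}=\chi_j\cos(2\pi i/M)+\psi_j\sin(2\pi i/M).
\]
Then $|u_{ij}|\le\sqrt2$ and $\sum_iu_{ij}=0$. We construct two competing scores. Remove from the joint law of $(\eta,s)$ the images of $m$ under $(x^j,t^j)$, $j=1,\dots,M$. This is possible by (i), since the $J_j$ are disjoint. For each $i$ and $j$, add the image of $M^{-1}(1\pm u_{ij}/2)\,m$ under $(x^j,t^i)$. For either sign, the result is a probability law whose first marginal is $\Pi$ and whose second marginal has no atoms.

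The change in the class distributions is $d=k(d^0\pm d^1/2)$, where $\|d\|\le K\mu$. Here $d^0$ and $d^1$ are supported on the $J_i$, and on $J_i$ they are the images under $t^i$ of the vector measures
\[
\Big(\frac1M\sum_jx^j-x^i\Big)m\qquad\text{and}\qquad\Big(\frac1M\sum_ju_{ij}x^j\Big)m ,
\]
respectively. Symmetrizing in $i$ and $j$ gives $\int\varphi\cdot d^0(dt)=-D/(2M)$. By (ii), $d^0$ is $e$ times a scalar measure, so $Q(d^0)=0$. Neither competitor improves on $s$. Apply Lemma \ref{second} and average over the two signs. The terms linear in $d^1$ cancel, and we obtain
\begin{equation}\label{Qd1}
Q(d^1)\le K(D+T\mu^2).
\end{equation}

We have $d^1(J_i)=N_\chi\cos(2\pi i/M)+N_\psi\sin(2\pi i/M)$. Pairs $(t,\tau)$ in different subintervals therefore contribute
\[
\sum_{i<l}\sin\frac{2\pi(l-i)}M\;\Omega(N_\chi,N_\psi)=\frac M2\cot\frac\pi M\;\Omega(N_\chi,N_\psi)
\]
to $Q(d^1)$, and the coefficient is at least $M^2/8$. By \eqref{cut}, pairs within one subinterval contribute at most $2\|V\|_{L^1}\le2k\omega$ in absolute value. Taking the supremum over $\chi$ and $\psi$ in \eqref{Qd1} gives
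\[
(M^2/8-2Mk)\,\omega\le K(D+T\mu^2).
\]
The coefficient on the left is $M^2/16$, and the lemma follows.
\end{proof}

We now apply \eqref{exch} in a direction $e$ for which $e\cdot\varphi'$ is very small. This makes the right side small. The task is to find a scale $T$ at which $\mu$ is comparable to $T$, with a constant that does not depend on how small $e\cdot\varphi'$ is.

\begin{lemma}\label{align}
For $\Pi$-almost every $x$, with $t=\sigma(x)$, there is a number $\alpha$ such that $x-\alpha g(t)$ lies in the null space of $\Omega_t$.
\end{lemma}

\begin{proof}
Let $H_t=\{e\in H:e\cdot\varphi'(t)=0\}$. It suffices to show that $\Omega_t(x,\cdot)$ vanishes on $H_t$ for almost every regular $x$. Indeed, $\Omega_t(x,x)=0$, and $x$ and $H_t$ together span $\varphi'(t)^\perp$. So $\Omega_t(x,\cdot)$ is then a multiple of $\varphi'(t)$, which is $\Omega_t(g(t),\cdot)$ by \eqref{deriv}. Suppose, to the contrary, that the vanishing fails with positive probability. In particular, $k\ge3$.

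\medskip
\noindent\emph{Step 1: choice of a direction.}
The projections of a fixed basis of $H$ span $H_t$. Normalizing one of them and choosing its sign, we obtain measurable unit vectors $e(t)\in H_t$ such that $\Omega_t(x,e(t))>0$ with positive probability. Hence there is $\delta\in(0,1)$ for which the set
\[
\Gamma_0=\{x\text{ regular}:\ \Omega_{\sigma(x)}(x,e(\sigma(x)))>2\delta,\ \lambda(x)<1/\delta\}
\]
satisfies $P(\eta\in\Gamma_0\mid s=t)>\delta$ for all $t$ in a set $E_0$ of positive measure. We keep $\delta$ fixed.

Let $\varepsilon>0$ be arbitrary. For almost every $t\in E_0$, the unit vectors $e\in H$ with
\[
0<e\cdot\varphi'(t)<\varepsilon,\qquad \max_{x\in\Delta}|\Omega_t(x,e-e(t))|<\delta
\]
form a nonempty open subset of the unit sphere of $H$. By separability, one vector $e$ satisfies these conditions for all $t$ in a compact set $E\subset E_0$ with $|E|>0$. The set $\Gamma_0\cap\sigma^{-1}(E)$ has probability greater than $\delta|E|$.

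By Lemma \ref{reg}(b) and (c), each point $x$ of that set, with $t=\sigma(x)$, satisfies the following for all small $r>0$:
\begin{align}
&\Omega_t(x,e)>\delta,\qquad p(x)\le1/r, \label{p1}\\
&|\sigma(x+\ell e)-t|\ge r\ell^{k-1}&&(0\le\ell\le2),\label{p2}\\
&0\le\sigma(x+\ell e)-t\le\varepsilon\ell/\delta&&(0\le\ell\le r),\label{p3}\\
&|e\cdot\{\varphi(\tau)-\varphi(t)\}|\le\varepsilon|\tau-t|&&(|\tau-t|\le r).\label{p4}
\end{align}
Choose one $r$, and a compact subset $\Gamma$ with $\Pi(\Gamma)\ge\delta|E|/2$ on which all four hold.

\medskip
\noindent\emph{Step 2: choice of a scale.}
Index the lines parallel to $e$ in the affine hull of $\Delta$ by their orthogonal coordinate $z\in\R^{k-2}$. On line $z$, consider the measure with density $p\,1_\Gamma$ with respect to length, and let $\rho_z$ be its image under $\sigma$. Then $\int\rho_z([0,1])\,dz=\Pi(\Gamma)$. By \eqref{p2}, points of $\Gamma$ on one line whose scores lie in an interval $J$ are within distance $(|J|/r)^{1/(k-1)}$ of each other. Hence
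\begin{equation}\label{frost}
\rho_z(J)\le r^{-1}(|J|/r)^{1/(k-1)} .
\end{equation}

Fix an integer $b$, depending only on $k$, with $\log M+1\le(\log b)/(4k)$. Let $\mathcal D_n$ be the partition of $[0,1)$ into $b$-adic intervals of length $b^{-n}$, and put
\[
h_n=-\int\sum_{J\in\mathcal D_n}\rho_z(J)\log\rho_z(J)\,dz .
\]
These numbers are finite. By \eqref{frost}, $h_n\ge\Pi(\Gamma)\,n\log b/(k-1)-O(1)$ as $n\to\infty$. Therefore
\begin{equation}\label{ent}
h_{n+1}-h_n\ge\Pi(\Gamma)(\log b)/k\quad\text{for infinitely many }n .
\end{equation}

The difference in \eqref{ent} equals $\int\sum_{J\in\mathcal D_n}\rho_z(J)h(z,J)\,dz$, where $h(z,J)\le\log b$ is the entropy of the proportions in which $\rho_z(J)$ is shared among the $b$ children of $J$. When $\rho_z(J)>0$, call a child \emph{heavy} if its proportion is at least $b^{-2}$, and call $(z,J)$ \emph{rich} if it has at least $M$ heavy children. The children that are not heavy have total proportion at most $1/b$. So a pair that is not rich has
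\[
h(z,J)\le\log M+(\log b)/b\le(\log b)/(4k).
\]
At each level $n$ in \eqref{ent}, the rich pairs must therefore carry mass at least $\Pi(\Gamma)/(2k)$.

Take such an $n$, as large as needed below, and put $T=b^{-n}$. Since $E$ is compact, at most $2|E|/T$ intervals of $\mathcal D_n$ meet $E$ when $n$ is large. There are at most $2^b$ choices of $M$ children. Hence there are $J\in\mathcal D_n$ and children $J_1<\dots<J_M$ such that the set $Z$ of lines on which all these children are heavy satisfies
\[
\int_Z\rho_z(J)\,dz\ge\frac{\Pi(\Gamma)}{2k}\cdot\frac{T}{2|E|}\cdot2^{-b}\ge\frac{\delta T}{8k\,2^b}.
\]

\medskip
\noindent\emph{Step 3: the exchange.}
Define $m$ as follows. Choose $z\in Z$ with weight $b^{-2}\rho_z(J)\,dz$. Given $z$, choose $x^1,\dots,x^M$ independently on line $z$, where $x^j$ has density $p\,1_\Gamma1_{\{\sigma\in J_j\}}/\rho_z(J_j)$. Since $J_j$ is heavy, the image of $m$ under $x^j$ is at most $\Pi$. So Lemma \ref{exchange} applies, and
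\begin{equation}\label{mass}
T/\mu\le K/\delta .
\end{equation}

For large $n$, we have $T\le r$ and the points $x^j$ are within distance $r$ of each other. By \eqref{p3}, they occur along $e$ in the order of their indices. Write $x^M-x^1=\ell e$ and $L=\int\ell\,dm>0$. We estimate the three terms of \eqref{exch}.

By \eqref{p1} and the continuity of $\Omega_t$, we have $\Omega_{t_0}(x^j,e)\ge\delta/2$ for large $n$. So the left side of \eqref{exch} is at least $M\delta\mu L/2$. By \eqref{p4}, $D\le M^2\varepsilon TL$. Since $J_2$ lies between $J_1$ and $J_M$, \eqref{p3} gives $T/b\le t^M-t^1\le\varepsilon\ell/\delta$, and so $T\mu\le b\varepsilon L/\delta$. Dividing \eqref{exch} by $\mu L$ and using \eqref{mass}, we get
\[
\delta\le K\Big(\varepsilon\frac T\mu+\frac\varepsilon\delta\Big)\le\frac{K\varepsilon}\delta .
\]
Neither $K$ nor $\delta$ depends on $\varepsilon$, which was arbitrary. This contradiction proves the lemma.
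\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Existence is in Lemma \ref{first}. By the same lemma, the standardized version of an optimal score is a function of $\eta$, so it does not depend on the tie-breaking variable $U$. The original score therefore has no atoms, and it is almost surely a one-to-one function of its standardized version.

If $k$ is even, Lemmas \ref{form}(b) and \ref{align} give $\eta=\alpha g(s)$ almost surely. Summing the coordinates gives $\alpha=1/k$. This proves (a).

Let $k$ be odd. The same lemmas give $\eta\in\operatorname{span}\{g(s),\kappa(s)\}$. Since $g_1\kappa_2-g_2\kappa_1<0$, a vector in this plane is determined by its first two coordinates. Hence $s$ and $\eta_2/\eta_1$ determine $\eta\in\Delta$, and the pair is sufficient.

It remains to show that $\sigma$ is not one-to-one on any set of positive probability. Let $x$ be regular and $t=\sigma(x)$. By \eqref{deriv} and the Lipschitz continuity of $\Omega$,
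\[
\kappa(t)\cdot\{\varphi(\tau)-\varphi(t)\}=\int_t^\tau(\Omega_u-\Omega_t)(g(u),\kappa(t))\,du=O\big((\tau-t)^2\big).
\]
With Lemma \ref{reg}(a), this shows that $\sigma(x+h\kappa(t))=t$ for all small $|h|$. Put
\[
v(x)=\kappa(t)-x\sum_i\kappa_i(t)\in H .
\]
This vector is nonzero because $\kappa_1>0\ge\kappa_2$. Since $\sigma$ is unchanged by positive scaling,
\begin{equation}\label{segment}
\sigma(x+hv(x))=\sigma(x)\quad\text{for all small }|h|.
\end{equation}

Suppose that $\sigma$ is one-to-one on a set of positive probability. A measurable set on which a function is differentiable is a countable union of measurable sets on which it is Lipschitz (Federer (1969), 3.1.8). By Lemmas \ref{reg}(b) and \ref{form}(b), we can therefore find a compact subset $\Gamma$ of positive volume on which $v$ is Lipschitz and \eqref{segment} holds for all $|h|\le h_0$, with one $h_0>0$.

The image of $\Gamma$ under $x\mapsto x+hv(x)$ has volume at least $\{1-O(h)\}\operatorname{vol}(\Gamma)$. It lies in an $O(h)$-neighbourhood of $\Gamma$, whose volume tends to $\operatorname{vol}(\Gamma)$ as $h\downarrow0$. So the image meets $\Gamma$ for small $h>0$. By \eqref{segment}, two distinct points of $\Gamma$ then have the same score. This contradiction proves (b).
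\end{proof}

\section{\textbf{Proofs of Theorems \ref{near} and \ref{rough}}}

\begin{proof}[\textbf{Proof of Theorem \ref{near}}]
For $\pi\in\mathcal C$, let $r_n(\pi)=E|\eta-E(\eta\mid\lceil2^ns\rceil)|^2$. This is nonincreasing in $n$. It is continuous on $\mathcal C$, because $s$ is uniform. If the theorem fails for some $\varepsilon$, there are $\pi_n\in\mathcal C$ with $\theta(\pi_n)\ge\theta^*-1/n$ and $r_n(\pi_n)>\varepsilon$. By Lemma \ref{first}, a subsequence converges to an optimal law $\pi$, and $r_j(\pi)\ge\varepsilon$ for every $j$. But martingale convergence and Theorem \ref{main}(a) give $r_j(\pi)\to E|\eta-E(\eta\mid s)|^2=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rough}}]
Take $\sigma$ as in Appendix B. By Theorem \ref{main}, there is a Borel set $\Gamma$ of regular points, with $\Pi(\Gamma)=1$, such that each set $\Gamma\cap\{\sigma=t\}$ lies in a line.

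(a) By Lemma \ref{reg}(b), $\Gamma$ is a countable union of measurable sets $\Gamma'$ on which $\sigma$ is Lipschitz. Apply the coarea formula (Federer (1969), 3.2.11) to a Lipschitz extension from $\Gamma'$ to the affine hull of $\Delta$. Its gradient agrees almost everywhere on $\Gamma'$ with the gradient $\nabla_\Delta\sigma$ of $\sigma$ along $\Delta$. Thus
\[
\int_{\Gamma'}|\nabla_\Delta\sigma|=\int_0^1\mathcal H^{k-2}(\Gamma'\cap\{\sigma=t\})\,dt=0,
\]
because a line has zero $(k-2)$-dimensional Hausdorff measure when $k\ge4$.

(b) Suppose that $\sigma$ agrees almost everywhere with a continuous function $\tilde\sigma$ on an open ball $O\subset\Delta$ on which $p>0$ almost everywhere. By continuity, $\tilde\sigma(x)$ maximizes $x\cdot\varphi$ for every $x\in O$. So $\Phi$ has a continuous selection of subgradients on the open cone over $O$, and it is differentiable there. The maximizer is then unique, and $\sigma=\tilde\sigma$ on $O$.

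The level set $O\cap\{\sigma=t\}$ is defined by the linear inequalities $x\cdot\varphi(t)\ge x\cdot\varphi(\tau)$, $\tau\in[0,1]$, so it is convex. It is null, so it lies in a hyperplane. In particular, $\sigma$ is not constant on $O$. If $t$ is interior to the interval $\sigma(O)$, the level set disconnects $O$. It is then a full hyperplane section of $O$.

Fix such a value $t_0$. Choose affine coordinates $(z,y)\in\R^{k-2}\times\R$ in which $\sigma-t_0$ has the sign of $y$ on $O$, and in which $O$ contains the cylinder $C=\{|z|\le1,\ |y|\le1\}$. For all $t$ in a small open interval $I$ around $t_0$, we have $\sigma<t$ on the bottom of $C$ and $\sigma>t$ on its top. So $C\cap\{\sigma=t\}$ is the graph of an affine function $y=l_t(z)$, which increases with $t$. A nonnegative affine function on the unit ball is at most twice its value at the centre. Hence
\[
0\le l_\tau(z)-l_t(z)\le2\{l_\tau(0)-l_t(0)\},\qquad t<\tau\text{ in }I,\quad|z|\le1.
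\]
The image of Lebesgue measure on $C\cap\{\sigma\in I\}$ under the map $(z,\sigma)$ is therefore at most $2\,dz\otimes dl_t(0)$. For each $t$, the set $\Gamma\cap\{\sigma=t\}$ projects into a line in $\R^{k-2}$, which is null. By Fubini's theorem, $\Gamma\cap C\cap\{\sigma\in I\}$ is null. This is impossible, because $C\cap\{\sigma\in I\}$ has interior points and $\Gamma$ contains almost all of $O$.
\end{proof}

\end{document}
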